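# Modes of Languages and the Cost of One More Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Murfet describe sequence data by a *language*, a shift-consistent distribution on strings of a fixed length, and decompose it into *modes*. Every language extends to strings one token longer. We ask how many modes this step forces, when the extension may be chosen freely. A language with two modes always has an extension with at most four. For three modes there is no bound. With six modes, over any alphabet, every extension can be forced to have nearly full rank at every cut. We also determine how much probability the forced modes can carry. For a language with $r$ modes, the distance of its best extension from rank $j$ decays in the worst case like $j^{-\Theta(1/\sqrt r)}$, up to factors polynomial in $r$. The upper bound is independent of the alphabet and the context length, and the lower bound holds for binary strings.

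## 1 Introduction

A sequence model is trained on contexts of bounded length, so it only sees the law of a finite window of text. Chen and Murfet [5] take this law as the basic object and call it a language. They define its modes by singular value decomposition of the conditional distributions $\mathcal C_{k,l}$ of $l$ tokens given $k$ tokens, and they coarse-grain by keeping the leading modes. They also observe that empirical modes often appear to descend from modes at shorter lengths [5, §5.2].

This paper asks whether a language with few modes can always be continued with few modes. Some continuations are complicated, since longer strings can contain new patterns. Our question concerns the *simplest* continuation, by a *single* token. If negative probabilities were allowed, the number of modes would at most double. With nonnegative probabilities the answer is very different.

Our results are the following.

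- **A threshold at three modes.** Two modes force at most four, and this is sharp (Theorem 4.1). Three modes can force a number proportional to the size of the alphabet $\Sigma$ (Theorem 5.2).
- **Nearly full rank from six modes.** For every alphabet and every length $K\ge6$, some language with at most six modes has at least $|\Sigma|^{\min(k,l)-4}$ modes in $\mathcal C_{k,l}$ after any extension, whenever $k+l=K+1$ (Theorem 5.5). The largest possible number is $|\Sigma|^{\min(k,l)}$.
- **A power law for the forced modes.** Every language with $r$ modes has an extension within $320r\,j^{-1/(\sqrt r+1)}$ of rank $j$ at each cut, in $\ell^1$ distance (Theorem 6.3). The exponent is optimal up to an absolute constant (Theorem 6.5).

Sections 2 and 3 set up the problem. Section 4 treats two modes, Section 5 constructs languages that force many, and Section 6 measures the forced modes. Limitations and earlier work are discussed in Sections 7 and 8.

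## 2 Background

### 2.1 Languages and Modes

Let $\Sigma$ be a finite set of at least two tokens. A *cut* of a function $f:\Sigma^n\to\mathbb R$ is a pair $(k,l)$ with $k+l=n$. At this cut we view $f$ as the matrix with entries $f(xy)$, where $x\in\Sigma^k$ and $y\in\Sigma^l$. We write $\operatorname{rk}f$ for the largest rank at any cut.

**Definition 2.1** ([5, §3.1]). A *language of length $K$* is a probability distribution $q$ on $\Sigma^K$ such that
$$\sum_{a\in\Sigma}q(az)=\sum_{b\in\Sigma}q(zb)\qquad\text{for all }z\in\Sigma^{K-1}.\tag{1}$$
It is *positive* if every string has positive probability.

By induction, all windows of a given length have the same law, which we also denote by $q$.

The singular values $s_1\ge s_2\ge\cdots$ of $\mathcal C_{k,l}$ in [5, §4.3] are those of the matrix $q(xy)/\sqrt{q(x)}$, with rows of zero probability omitted. We count only modes with nonzero singular value, so the number of modes at a cut is the rank of $q$ there. Marginalisation cannot increase rank. We therefore say that $q$ *has at most $r$ modes* if $\operatorname{rk}q\le r$.

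### 2.2 Matrix Inequalities

We write $\circ$ for the entrywise product and $\|\cdot\|_1$ for the entrywise $\ell^1$ norm. We use the following standard facts.

- $\operatorname{rank}(A\circ B)\le\operatorname{rank}A\cdot\operatorname{rank}B$.
- $|\langle A,B\rangle|\le\operatorname{rank}(B)\,\|A\|_{\rm op}\|B\|_{\rm op}$ for the entrywise pairing.
- If every row and column of $B$ has $\ell^1$ norm at most $M$, then $\|B\|_{\rm op}\le M$.
- *The large sieve* [13]. If the real numbers $\theta_x$ are $\delta$-separated modulo $1$, the matrix $(e^{2\pi i\theta_xy})$ with columns $y=0,\dots,n-1$ has squared operator norm at most $n+\delta^{-1}$.

## 3 Extensions

### 3.1 Couplings

**Definition 3.1.** An *extension* of a language $q$ of length $K$ is a language $\bar q$ of length $K+1$ whose windows of length $K$ have law $q$.

To give an extension is to give, for each $z\in\Sigma^{K-1}$, a nonnegative matrix $(\bar q(azb))_{a,b}$ with row sums $q(az)$ and column sums $q(zb)$. The classical choice is the *Markov extension*
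$$q^{M}(azb)=\frac{q(az)\,q(zb)}{q(z)},\tag{2}$$
with $0/0=0$. The numerator has rank at most $r^2$ when $q$ has at most $r$ modes. Hence $q^M$ has at most $r^2|\Sigma|^{\min(k,l)-1}$ modes at a cut with $k,l\ge1$.

**Remark 3.2.** The marginal conditions alone are cheap to satisfy. For any distribution $\nu$ on $\Sigma$, the signed function
$$q(az)\nu(b)+\nu(a)\big[q(zb)-q(z)\nu(b)\big]$$
has the required marginals and rank at most $2r$ at every cut.

The languages in [5] are positive. We construct our examples with zeros and then remove the zeros as follows.

**Lemma 3.3.** Let $q^\epsilon$ be the mixture of $q$, with weight $1-\epsilon$, and the i.i.d. language with the same unigram law. A lower bound on the rank at a cut that holds for all extensions of $q$ also holds for all extensions of $q^\epsilon$, once $\epsilon>0$ is small. The same is true of a strict lower bound on a continuous function of the extension.

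*Proof.* Otherwise take violating extensions along a sequence $\epsilon\to0$. By compactness a subsequence converges to an extension of $q$. Violating the bound is a closed condition, so we have a contradiction. ∎

### 3.2 Examples

**Example 3.4.** If $K=2$, then (2) is a Markov chain and has no more modes than $q$. So modes can only be forced when $K\ge3$.

**Example 3.5.** Let $\Sigma=\{\pm1\}$, $K\ge3$ and $q(x)=2^{-K}(1+x_1\cdots x_K)$. This language has two modes. Any $K-1$ consecutive tokens determine their neighbours, so its only extension is
$$2^{-K-1}(1+x_1\cdots x_K)(1+x_2\cdots x_{K+1}).$$
This is a sum of four characters. At a cut with $k,l\ge2$ their left parts are distinct, as are their right parts. The extension therefore has four modes.

## 4 Two Modes

**Theorem 4.1.** Every language with at most two modes has an extension with at most four modes.

*Proof.* We realise the two overlapping windows by two-state hidden chains, and join the chains by the intertwining coupling of Diaconis and Fill [6].

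Put $n=K-1$. For $0\le i\le n$ define two cones, with $x$ ranging over $\Sigma^i$ and $a$ over $\Sigma$:

- $F_i$ consists of the nonnegative elements in the span of the functions $y\mapsto q(axy)$ on $\Sigma^{n-i}$;
- $G_i$ is generated by the functions $yb\mapsto q(xyb)$ on $\Sigma^{n-i+1}$.

Each is a closed pointed cone of dimension one or two. Each is therefore generated by at most two linearly independent probability distributions, which we call $\phi_{i,\sigma}$ and $\psi_{i,\tau}$ respectively.

Fixing the first argument to be a token $c$ maps $F_{i-1}$ into $F_i$ and $G_{i-1}$ into $G_i$. Summing out the last argument maps $G_i$ into $F_i$, by (1). Let $P_i^c(\sigma,\sigma')$, $Q_i^c(\tau,\tau')$ and $\Lambda_i(\tau,\sigma)$ be the nonnegative matrices of these three maps in the generators. The two operations commute, so
$$\Delta_i^c:=\Lambda_{i-1}P_i^c=Q_i^c\Lambda_i .\tag{3}$$
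Also $\sum_{c,\sigma'}P_i^c(\sigma,\sigma')=1$.

The cone $G_0$ has the single generator $q$, whose label we call $\tau_0$. Write $q(a\,\cdot)=\sum_\sigma\pi(a,\sigma)\phi_{0,\sigma}$. Then $\pi$ is a probability distribution and $\sum_a\pi(a,\sigma)=\Lambda_0(\tau_0,\sigma)$.

Now generate a string $azb$. Draw $(a,\sigma_0)$ from $\pi$. From the state $(\tau,\sigma)$ at time $i-1$, emit $z_i=c$ and move to $(\tau',\sigma')$ with probability
$$P_i^c(\sigma,\sigma')\,\frac{Q_i^c(\tau,\tau')\Lambda_i(\tau',\sigma')}{\Delta_i^c(\tau,\sigma')},\tag{4}$$
read as zero when the denominator vanishes. Finally draw $b$ from $\psi_{n,\tau_n}$.

At time $i-1$ only states with $\Lambda_{i-1}(\tau,\sigma)>0$ are visited. For these, (3) shows that the sum of (4) over $\tau'$ is $P_i^c(\sigma,\sigma')$, including when the denominator vanishes. So the process is well defined and $az$ has law $q$.

By (3) and induction on $i$,
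$$\Pr(z_1\cdots z_i,\ \tau_i=\tau,\ \sigma_i=\sigma)=(Q_1^{z_1}\cdots Q_i^{z_i})(\tau_0,\tau)\,\Lambda_i(\tau,\sigma).$$
The rows of $\Lambda_n$ sum to one, so $zb$ also has law $q$.

At each cut, the two sides of $azb$ are independent given a state $(\tau_i,\sigma_i)$ with at most four values. The rank is thus at most four. ∎

Example 3.5 shows that four cannot be lowered.

## 5 Forced Modes

The obstruction behind all our examples is the identity
$$u^2+v^2=\tfrac12(u+v)^2+\tfrac12(u-v)^2 .\tag{5}$$
These two decompositions have no common refinement into nonnegative quadratic forms. This is the familiar incompatibility of two measurements of a qubit. We let the first token select a term on the left and the last token a term on the right. Any coupling of the two must then depend nonlinearly on $v/u$, and the following lemma turns this into a rank bound.

**Lemma 5.1.** Let $g$ be a square matrix with $g_{ii}=1$, with $|g_{ij}|\le1$ for $i>j$, and with $|g_{ij}|\le4\cdot100^{i-j}$ for $i<j$. Then $g$ is invertible.

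*Proof.* The similar matrix $(10^{j-i}g_{ij})$ has unit diagonal. In each row, its other entries have absolute sum less than $\frac19+\frac49<1$. ∎

### 5.1 Three Modes

**Theorem 5.2.** For every $n\ge1$ there is a positive language of length $3$ on $2n+2$ tokens, with at most three modes, all of whose extensions have at least $n-1$ modes at the cut $(2,2)$.

*Proof.* Take tokens $0,1,x_1,\dots,x_n,y_1,\dots,y_n$. For small $\epsilon>0$ put $\eta=\epsilon^2\sum_{i=1}^n(1+100^{2i})$, and define unit vectors $\alpha,\beta\in\mathbb R^\Sigma$ by

| token | $0$ | $1$ | $x_i$ | $y_j$ |
|---|---|---|---|---|
| $\alpha$ | $\sqrt{1-\eta}$ | $0$ | $\epsilon$ | $100^j\epsilon$ |
| $\beta$ | $0$ | $\sqrt{1-\eta}$ | $100^i\epsilon$ | $\epsilon$ |

For arbitrary tokens $x,y$ set $\mu(x,y)=\frac12(\alpha_x^2\alpha_y^2+\beta_x^2\beta_y^2)$ and
$$P(x,y)=\begin{cases}\frac12c_j(\alpha_x\alpha_y-\beta_x\beta_y)^2&\text{if }y=y_j,\\[2pt] \frac12\alpha_x^2\alpha_y^2&\text{if }y\notin\{y_1,\dots,y_n\}.\end{cases}$$
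Here $c_j$ is chosen so that $\sum_xP(x,y)=\alpha_y^2/2$ for every $y$.

As $\epsilon\to0$ we have $\langle\alpha,\beta\rangle\to0$, and hence $c_j\to100^{2j}/(100^{2j}+1)$. Fix $\epsilon$ so small that all $c_j$ lie in $[\frac12,1]$ and $\eta\le100^{-2n}$. Then $0\le P\le\mu$. Define
$$q(xyb)=P(x,y)\,\alpha_b^2+\big(\mu(x,y)-P(x,y)\big)\beta_b^2 .$$
Summing over $b$ gives $\mu(x,y)$, and summing over $x$ gives $\mu(y,b)$. So $q$ is a language. As a function of its first token, or of its last, $q$ lies in the span of $\alpha^2,\alpha\beta,\beta^2$. So it has at most three modes.

Let $\bar q$ be an extension and put $Z_{ij}=\bar q(0x_iy_j0)$. Write $u=\alpha_{x_i}\alpha_{y_j}$, $v=\beta_{x_i}\beta_{y_j}$ and $t=v/u=100^{i-j}$. Then
$$q(ax_iy_j)=\tfrac12(\alpha_a^2u^2+\beta_a^2v^2),\qquad q(x_iy_j0)=\tfrac12(1-\eta)c_j(u-v)^2 .$$
Nonnegativity and the marginal conditions give
$$0\le Z_{ij}\le\tfrac12(1-\eta)u^2,\qquad 0\le q(x_iy_j0)-Z_{ij}\le\sum_{a\ne0}q(ax_iy_j)=\tfrac12(\eta u^2+v^2).$$
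For $g_{ij}=1-2Z_{ij}/\big((1-\eta)c_ju^2\big)$ these imply
$$|g_{ij}|\le1,\qquad 2t-t^2\le g_{ij}\le2t-t^2+4(\eta+t^2).$$
Thus $g_{ii}=1$. For $i<j$ we have $t\le1/100$ and $\eta\le t^2$, so $|g_{ij}|\le4t$. By Lemma 5.1, $g$ has rank $n$. The matrix $(1-g_{ij})$ is obtained from $Z$ by scaling rows and columns, so $\operatorname{rank}Z\ge n-1$.

Finally apply Lemma 3.3. The unigram law $(\alpha^2+\beta^2)/2$ is positive and lies in the span above, so the perturbed language is positive and still has at most three modes. ∎

The linear growth is of optimal order, since the Markov extension has at most $9|\Sigma|$ modes.

### 5.2 Clipping

Over a fixed alphabet, we use long strings to encode $u$ and $v$.

**Definition 5.3.** A real number $g$ is a *clipping* of $t\in\mathbb R$ if $|g|\le1$ and $|g-2t|\le t^2$.

For example, $2t/(1+t^2)$ is a clipping of $t$. The only clipping of $1$ is $1$.

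Identify $\Sigma$ with $\{0,\dots,N-1\}$.

**Lemma 5.4.** Let $K\ge6$, and let $u,v:\Sigma^{K-5}\to\mathbb R$ satisfy $u>0$ and $u^2+v^2\le2$. There is a language $q$ of length $K$ with the following properties.

1. We have $q\le2N^{-K}$, and windows of length at most $K-2$ are uniform.
2. We have $\operatorname{rk}q\le3+2(\operatorname{rk}u)^2+2(\operatorname{rk}v)^2+\operatorname{rk}u\cdot\operatorname{rk}v$. If $u$ is constant and $\operatorname{rk}v=1$, then $\operatorname{rk}q\le6$.
3. For every extension $\bar q$ and every $w\in\Sigma^{K-5}$, the number
$$g(w)=N^K\,\frac{\bar q(0001\,w\,00)-\bar q(0001\,w\,01)}{u(w)^2}\tag{6}$$
is a clipping of $v(w)/u(w)$.

Properties 1 and 2 survive mixing $q$ with the uniform distribution.

*Proof.* Following (5), put
$$A(0,w)=u^2,\quad A(1,w)=v^2,\quad B(w,0)=\tfrac12(u+v)^2,\quad B(w,1)=\tfrac12(u-v)^2,$$
and let $A$ and $B$ vanish on the other tokens. Both take values in $[0,2]$.

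Let $e(0)=1$, $e(1)=-1$, and $e=0$ elsewhere. For $z\in\Sigma^{K-1}$ define
$$\theta(z)=e(z_1)\,\mathbf 1[z_2z_3=01]\,e(z_{K-1}),\qquad w(z)=z_4\cdots z_{K-2}.$$
For $x\in\Sigma^K$ write $x^+=x_2\cdots x_K$ and $x^-=x_1\cdots x_{K-1}$, and set
$$N^Kq(x)=1+\theta(x^+)\big[A(x_1,w(x^+))-1\big]+\theta(x^-)\big[B(w(x^-),x_K)-1\big].\tag{7}$$
The second term vanishes unless $x_3=0$, and the third vanishes unless $x_3=1$. Hence $0\le N^Kq\le2$.

Summing over $x_1$ removes the third term, because $e$ has sum zero. Summing over $x_K$ likewise removes the second. By (5), both sums equal
$$N+\theta(z)\big(u^2+v^2-N\big),$$
where $z$ is the remaining string and $u,v$ are evaluated at $w(z)$. This proves (1). Summing once more over $z_1$ gives the constant $N^2$, which proves normalisation and Property 1.

Expand (7) into eight terms. Each is a product of functions of single tokens, multiplied by one of $1,u^2,v^2,uv$. These occur three, two, two and one times respectively, which gives the first rank bound. If $u$ is constant, each $u^2$ term merges with the $-1$ in its bracket, leaving six terms. Mixing with the uniform distribution only changes the coefficients.

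For $z=001\,w\,0$ we have $\theta(z)=1$. So the matrix $N^K\bar q(azb)$ has row sums $A(a,w)$ and column sums $B(w,b)$. Its row $a=0$ therefore consists of $u^2(1+g)/2$, $u^2(1-g)/2$ and zeros. Nonnegativity gives $|g|\le1$. Comparison with the column sums gives $1\pm g\le(1\pm t)^2$ for $t=v/u$, which is $|g-2t|\le t^2$. ∎

### 5.3 Six Modes

**Theorem 5.5.** For every alphabet $\Sigma$ and every $K\ge6$ there is a positive language of length $K$, with at most six modes, all of whose extensions have at least $|\Sigma|^{\min(k,l)-4}$ modes at every cut $(k,l)$.

*Proof.* Put $p=\lfloor(K-5)/2\rfloor$. Read an integer from each end of $w\in\Sigma^{K-5}$:
$$I(w)=\sum_{i=1}^pw_iN^{i-1},\qquad J(w)=\sum_{i=1}^pw_{K-4-i}N^{i-1}.$$
Apply Lemma 5.4 with $u$ a sufficiently small constant and $v=100^{I-J}u$. This $v$ is a product over positions, so $\operatorname{rk}q\le6$.

Let $\bar q$ be an extension and $k+l=K+1$. We may assume $k,l\ge4$. The cut splits $w$ in (6) into parts of lengths $k-4$ and $l-2$. Put $p'=\min(k-4,l-2)\le p$, and restrict to strings $w$ that are zero outside their first $p'$ and last $p'$ positions.

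Then $g$ is a square matrix indexed by $0\le I,J<N^{p'}$, and $g_{IJ}$ is a clipping of $100^{I-J}$. By Lemma 5.1 it is invertible. By (6) it is obtained from the matrix of $\bar q$ by selecting rows, subtracting columns and rescaling. So $\bar q$ has rank at least $N^{p'}$ at this cut. Lemma 3.3 makes the language positive. ∎

## 6 Size of the Forced Modes

The language of Theorem 5.5 has doubly exponentially small probabilities, so one might hope that forced modes are always negligible. We now show that their total weight obeys a power law in the worst case.

**Definition 6.1.** For a distribution $\bar q$ and a fixed cut, let
$$\delta_j(\bar q)=\min\{\|\bar q-G\|_1:\ G\text{ a real matrix of rank at most }j\}.$$

### 6.1 Upper Bound

The only factor in (2) that can have large rank is $1/q(z)$. We write it as an average of controlled rank-one matrices. Below, $\mathbf 1$ is the all-ones matrix.

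**Lemma 6.2.** Let $P$ be a matrix of rank at most $r$ whose entries are positive and sum to one. Put $\gamma=r^{-1/2}$, $p=1+\gamma$ and $\|T\|=(\sum_{x,y}P_{xy}|T_{xy}|^p)^{1/p}$. Then $\mathbf 1$ lies in the convex hull of
$$\mathcal T=\{P\circ U:\ U\ge0,\ \operatorname{rank}U\le1,\ \|P\circ U\|\le40r\}.$$

*Proof.* The set $\mathcal T$ is compact and contains $0$. By separation it suffices, given a linear functional $\Psi$ with $\Psi(\mathbf 1)>0$, to find $T\in\mathcal T$ with $\Psi(T)\ge\Psi(\mathbf 1)$.

*Step 1: a second-order condition.* Let $V$ maximise $\Psi$ among nonnegative matrices of rank at most one with $\|V\|\le1$. Then $M:=\Psi(V)\ge\Psi(\mathbf 1)$ and $\|V\|=1$. Thus $\pi_{xy}=P_{xy}V_{xy}^p$ is a probability distribution of rank at most $r$. We work on its support, which is a rectangle.

Take functions $f(x)$ and $g(y)$. For small real $t$, the matrix with entries $V_{xy}(1+tf(x))(1-tg(y))$ is nonnegative of rank one. Its value under $\Psi$ is therefore at most $M$ times its norm. For small $W$,
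$$\|V\circ(\mathbf 1+W)\|=1+\mathbb E_\pi W+\tfrac\gamma2\operatorname{Var}_\pi W+O(\|W\|_\infty^3).$$
Take $W=t(f-g)-t^2fg$, average the inequalities for $t$ and $-t$, and compare coefficients of $t^2$. This gives
$$\Psi\big(V\circ(f\otimes g)\big)\ge M\Big(\mathbb E_\pi[fg]-\tfrac\gamma2\,\mathbb E_\pi\big[(f-g)^2\big]\Big).\tag{8}$$

*Step 2: a bounded kernel.* Let $\pi_X,\pi_Y$ be the marginals of $\pi$, and put $R=\pi/(\pi_X\otimes\pi_Y)$. This is the kernel of conditional expectation from $L^2(\pi_Y)$ to $L^2(\pi_X)$, a contraction of rank at most $r$. Let $\phi_i,\psi_i$ be its orthonormal left and right singular functions with nonzero singular value. Define
$$X_0=\Big\{x:\sum_i\phi_i(x)^2\le16r\Big\},\qquad Y_0=\Big\{y:\sum_i\psi_i(y)^2\le16r\Big\}.$$
Markov's inequality gives $\pi(X_0\times Y_0)\ge7/8$. Let $R'$ equal $R$ on $X_0\times Y_0$ and zero elsewhere. Cauchy–Schwarz gives $0\le R'\le16r$.

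Take a singular value decomposition $R'=\sum_i\sigma_if_i\otimes g_i$ in the same $L^2$ spaces. It has at most $r$ terms, with $0<\sigma_i\le1$, and testing on constants gives $\sigma_1\ge7/8$. The functions $f_i,g_i$ vanish outside $X_0,Y_0$. Hence
$$\mathbb E_\pi[f_ig_i]=\sigma_i,\qquad\mathbb E_\pi[(f_i-g_i)^2]=2-2\sigma_i .$$

*Step 3: summation.* Applying (8) to each term,
$$\Psi(V\circ R')\ge M\sum_i\sigma_i\big(\sigma_i-\gamma(1-\sigma_i)\big).$$
The first summand is at least $\frac78\cdot\frac34$. Each other summand is at least $\sigma_i^2-\gamma\sigma_i\ge-1/(4r)$. So the sum exceeds $2/5$.

The matrix $T=\frac52V\circ R'$ thus has $\Psi(T)\ge M$ and $\|T\|\le40r$. By construction it is the entrywise product of $P$ with a nonnegative rank-one matrix. ∎

**Theorem 6.3.** Let $q$ be a language with at most $r$ modes. At every cut and for every $j\ge1$, its Markov extension satisfies
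$$\delta_j(q^M)\le320\,r\,j^{-1/(\sqrt r+1)}.$$

*Proof.* We use the elementary inequality $(2r^2)^{1/(\sqrt r+1)}\le4$. If $j<r^2$, it makes the right side larger than $1\ge\delta_j$. So assume $n=\lfloor j/r^2\rfloor\ge1$.

Index rows by $ax$ and columns by $yb$, where $a,b$ are tokens, and put $P_{xy}=q(xy)$. Suppose first that $P$ is positive. By Lemma 6.2 there are independent random matrices $T_i=P\circ U_i\in\mathcal T$ with mean $\mathbf 1$. At each entry, symmetrisation and $p\le2$ give
$$\mathbb E\Big|\sum_{i=1}^n(T_i-1)\Big|\le2\,\mathbb E\Big(\sum_iT_i^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_iT_i^p\Big)^{1/p}.$$
Average over entries with weights $P$ and apply Jensen's inequality. Some outcome $U=\frac1n\sum_iU_i$ then satisfies
$$\sum_{x,y}P_{xy}\,|P_{xy}U_{xy}-1|\le80r\,n^{1/p-1}=80r\,n^{-1/(\sqrt r+1)}.\tag{9}$$

The matrix $G(ax,yb)=q(axy)\,q(xyb)\,U_{xy}$ has rank at most $r^2n\le j$. Summing over $a$ and $b$ shows that $\|q^M-G\|_1$ is the left side of (9). Since $n\ge j/(2r^2)$, the bound follows.

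If $P$ has zeros, discard its zero rows and columns. Apply the argument to $P^\epsilon=(1-\epsilon)P+\epsilon P_X\otimes P_Y$, which is positive and has rank at most $r$. The resulting $G$ is within $(1-\epsilon)^{-2}$ times the right side of (9) of the matrix $q(axy)q(xyb)/P^\epsilon_{xy}$. That matrix tends to $q^M$ as $\epsilon\to0$. ∎

The approximant $G$ is nonnegative, so it can be normalised to a distribution at the cost of doubling the error.

### 6.2 Lower Bound

A clipping must pass from $-1$ to $1$ between $t=-1$ and $t=1$ while remaining bounded everywhere. It therefore has a component at frequencies of order one, however its other values are chosen. We use the convention $\psi(t)=\int\hat\psi(\xi)e^{2\pi i\xi t}\,d\xi$.

**Lemma 6.4.** There are a real Schwartz function $\psi$ and a constant $C_0\ge1$ such that $\hat\psi$ is supported in $\{C_0^{-1}\le|\xi|\le C_0\}$ and the following holds. Let $\lambda\ge C_0$, let $D$ be an interval of integers containing all integers in $[-C_0\lambda,C_0\lambda]$, and let $g_d$ be a clipping of $d/\lambda$ for each $d\in D$. Then
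$$\sum_{d\in D}\psi(d/\lambda)\,g_d\ge\lambda/2 .$$

*Proof.* Let $\psi_0=\mathbf 1_{[1/2,3/2]}-\mathbf 1_{[-3/2,-1/2]}$. On its support, every clipping $g$ of $t$ satisfies $\psi_0(t)g\ge3/4$.

Choose a real Schwartz function $\kappa$ whose Fourier transform is compactly supported and equals $1$ near zero. Put $\kappa_A(t)=A\kappa(At)$ and $\psi=\psi_0*(\kappa_A-\kappa_{1/A})$. Then $\hat\psi$ has compact support away from zero. Since $\int\psi_0=0$, we have $\psi\to\psi_0$ in $L^1$ as $A\to\infty$. Fix $A$ with $\|\psi-\psi_0\|_{L^1}\le1/2$.

Let $\omega(t)$ be the minimum of $\psi(t)g$ over clippings $g$ of $t$. It is continuous, $|\omega|\le|\psi|$, and $\int\omega\ge\frac32-\frac12=1$. The Riemann sums $\lambda^{-1}\sum_{d\in D}\omega(d/\lambda)$ are therefore at least $1/2$ once $C_0$ is large. ∎

**Theorem 6.5.** There are absolute constants $c,C>0$ with the following property. For every $r\ge75$ and $K\ge C\sqrt r$, there are a positive binary language of length $K$ with at most $r$ modes, and a cut, at which every extension $\bar q$ satisfies
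$$\delta_j(\bar q)\ge c\,r^{-2}\,j^{-C/\sqrt r}\qquad\text{for all }1\le j\le2^{K/200}.$$

*Proof.* All constants below are absolute.

*Step 1: the language.* Put $m=\lfloor\sqrt{r/3}\rfloor-2\ge3$ and $n=2^{\lfloor K/(8m)\rfloor}$. Let $L$ be the power of two in $[2mn^2,4mn^2)$. Let $w\in\{0,1\}^{K-5}$ consist of unused bits followed by the binary encodings, in this order, of
$$\lambda\in\{1,\dots,L\},\qquad s\in\{-L+1,\dots,L\},\qquad x,y\in\{0,\dots,n-1\}^m .$$
The encodings take at most $K/2+2\log_2m+5$ bits, so they fit when $C$ is large. Apply Lemma 5.4 with
$$u=\frac{\lambda}{2L},\qquad v=\frac{x\cdot y-s}{2L}.$$
Each encoded integer is an affine function of its bits, and all bits of $x$ precede those of $y$. Hence $\operatorname{rk}u\le2$ and $\operatorname{rk}v\le m+2$. It follows that $\operatorname{rk}q\le3(m+2)^2\le r$.

Take the cut between $x$ and $y$. Let $\bar q$ be an extension and let $G$ have rank at most $j$. Define $g$ by (6), and define $g'$ by the same formula with $G$ in place of $\bar q$. With expectations denoting uniform averages,
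$$\|\bar q-G\|_1\ge2^{-5}\,\mathbb E_w\big[u^2|g-g'|\big].\tag{10}$$
When everything except $x,y$ is fixed, $g'$ is an $n^m\times n^m$ matrix of rank at most $j$.

*Step 2: a test matrix.* Fix the unused bits. Fix $\lambda$ with $C_0n\le\lambda\le n^2/C_0$, and put $h=\lambda/n^2$. Define
$$\Psi_s(x,y)=\psi\big((x\cdot y-s)/\lambda\big).$$
As $s$ varies, $x\cdot y-s$ covers all integers in $[-L/2,L/2]$. Lemma 6.4 gives
$$\mathbb E_{s,x,y}[\Psi_s\,g]\ge\frac{\lambda}{4L}\ge\frac h{16m}.\tag{11}$$

For $\xi$ in the support of $\hat\psi$ we have $1/(C_0\lambda)\le|\xi|/\lambda\le1/n$. So the numbers $d\xi/\lambda$ with $0\le d<n$ are $1/(C_0\lambda)$-separated modulo $1$. The matrix $(e^{2\pi i\xi\,x\cdot y/\lambda})$ is an $m$-th Kronecker power, and by the large sieve each factor has squared norm at most $n+C_0\lambda\le2C_0\lambda$. Fourier inversion now gives
$$n^{-m}\|\Psi_s\|_{\rm op}\le\|\hat\psi\|_{L^1}(2C_0h)^{m/2}.\tag{12}$$

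*Step 3: comparison with low rank.* Put $\eta_s=\mathbb E_{x,y}|g-g'|$. Form $g''$ from $g'$ by zeroing every row and column on which the average of $|g-g'|$ exceeds $1$. These make up at most a fraction $\eta_s$ of the rows, and likewise of the columns. Since $|g|\le1$, we get $\mathbb E_{x,y}|g-g''|\le3\eta_s$.

The matrix $g''$ has rank at most $j$. Its rows and columns have $\ell^1$ norm at most $2n^m$, so $\|g''\|_{\rm op}\le2n^m$. By (12),
$$\mathbb E_{x,y}[\Psi_s\,g]\le3\|\psi\|_\infty\eta_s+2j\,\|\hat\psi\|_{L^1}(2C_0h)^{m/2}.$$
Put $h_j=c_1j^{-2/(m-2)}$, where $c_1\le1/C_0$ is small. For $h\le h_j$, the last term is at most
$$4C_0\|\hat\psi\|_{L^1}(2C_0c_1)^{(m-2)/2}\,h .$$
We choose $c_1$ so that this is at most $h/(32m)$ for every $m\ge3$. Averaging over $s$ and using (11),
$$\mathbb E_s\,\eta_s\ge\frac{h}{96\|\psi\|_\infty m}.\tag{13}$$

*Step 4: summing over $\lambda$.* For large $C$ we have $n\ge2^{K/(16m)}$ and $c_1\sqrt n\ge2C_0$. Since $m-2\ge m/3$, the assumption $j\le2^{K/200}$ gives $j^{2/(m-2)}\le\sqrt n$. Hence $h_jn\ge2C_0$, and (13) applies to every integer $\lambda\in[h_jn^2/2,\,h_jn^2]$.

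These integers form at least a fraction $h_j/(16m)$ of $\{1,\dots,L\}$, and for each of them $u\ge h_j/(16m)$. Substituting in (10),
$$\|\bar q-G\|_1\ge c_2(h_j/m)^4=c_3\,m^{-4}j^{-8/(m-2)}.$$
Both $m$ and $m-2$ are comparable to $\sqrt r$. Lemma 3.3 makes the language positive, at the cost of halving the constant. ∎

**Remark 6.6.** With $r=75$, the theorem gives one power law across exponentially many values of $j$. With $r$ a small multiple of $K^2$, it shows that every extension is at distance $\Omega(K^{-4})$ from all matrices of rank at most $2^{K/200}$.

### 6.3 Applications

The lower bound passes to the quantities used in [5], and to approximate extensions.

**Corollary 6.7.** Take the language $q$, the cut $(k,l)$ and the range of $j$ from Theorem 6.5, and let $\epsilon_j$ denote its lower bound.

1. The singular values of every extension satisfy $\sum_{\alpha>j}s_\alpha^2\ge\frac14\epsilon_j^2\sum_\alpha s_\alpha^2$.
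2. If $\bar q$ is an extension and $\bar q^{(\chi)}$ is an effective true distribution [5, §4.5] retaining $j$ modes, then $D_{KL}(\bar q\,\|\,\bar q^{(\chi)})\ge\frac12\epsilon_j^2$.
3. If a language of length $K+1$ has at most $j$ modes, the law of its windows of length $K$ is at $\ell^1$ distance at least $\frac12\epsilon_j$ from $q$.

*Proof.* (1) Here $k\le K-2$, so contexts are uniform and the $s_\alpha$ are proportional to the singular values of $\bar q$. The squared Frobenius norm of $\bar q$ is at most $\max\bar q\le2^{1-K}$. By Cauchy–Schwarz, its squared Frobenius distance from rank $j$ is at least $2^{-K-1}\epsilon_j^2$.

(2) The joint distribution $\bar q(x)\bar q^{(\chi)}(y|x)$ has rank at most $j$. Apply Pinsker's inequality.

(3) Let $p$ be the longer language and $\delta$ the distance in question. We use the rounding procedure of [1]. In each matrix $(p(azb))_{a,b}$, scale down any row whose sum exceeds $q(az)$ to that value. Then do the same for columns and $q(zb)$. Over all $z$ this removes mass at most $\delta/2+\delta/2$.

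For each $z$, the remaining row and column deficits are nonnegative and have equal totals, so we can add a coupling of them. The result is an extension of $q$ within $2\delta$ of $p$. Hence $2\delta\ge\epsilon_j$. ∎

## 7 Discussion

**Hierarchies of modes.** Modes at one length can make modes at the next length unavoidable, which is one precise sense of the descent suggested in [5]. From three modes on, however, no function of their number bounds the number of descendants. By Remark 3.2, the cause is nonnegativity.

**Effective distributions.** A language with few modes is left unchanged by truncation after its last nonzero mode. Corollary 6.7 shows that it can nevertheless stay a definite distance from the restrictions of all longer languages with few modes. Theorem 6.3 limits the damage. At any one cut, accuracy $\epsilon$ costs at most $(320r/\epsilon)^{\sqrt r+1}$ modes, rounded up, whatever the alphabet and context length.

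**Scope.** The lower bounds are worst-case constructions, and we make no claim that natural text behaves like them. They constrain hidden Markov models, weighted automata and tensor trains, whose state dimension bounds the rank at each cut. They do not directly constrain the width of a softmax model. The approximant in Theorem 6.3 depends on the cut, as does the truncation defined in [5, §4.5], and it need not itself be a language.

## 8 Related Works

**Extension of consistent marginals.** Gluing distributions along an overlap is classical [17]. Goldstein, Kuna, Lebowitz and Speer [8] study existence and entropy of translation-invariant extensions. The closest result we know on ranks is due to Ma [12, §11.2], who considers joint completions of prescribed local processes and gives a cyclic obstruction that forces infinite Hankel rank. Our problem has only two overlapping windows and one new token. We know of no earlier treatment of the least rank of such an extension.

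**Positivity in realisation theory.** A process of finite rank has a linear realisation [10], but need not be a finite hidden Markov model [2, 7]. That obstruction concerns nonnegative *factors* of a given process. Our lower bounds concern ordinary rank, and use only the nonnegativity of the probabilities. For covariance sequences, the degree of a positive extension can exceed the algebraic degree [3], but it is at most the length of the given sequence.

**Low-rank nonnegative matrices.** Lovett [11] and Hunter, Milojević, Sudakov and Tomon [9] find large constant rectangles in low-rank matrices, with $\sqrt r$ in the exponent. The square root in Lemma 6.2 has the same source, a comparison between a sum of singular values and a sum of their squares. The lemma differs in giving an exact decomposition of the reciprocal of an arbitrary positive matrix. The sampling step that follows it is Maurey's empirical method [14].

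**Discrepancy.** The proof of Theorem 6.5 follows the generalised discrepancy method, which tests a function against a matrix of small operator norm [15, 16]. Distinguishing two nearby values of an inner product is a relative of the gap-Hamming problem [4]. Lemma 5.4 shows that every extension of a suitable language must solve such a problem.

## 9 Conclusion

The number of modes forced by one more token is bounded in terms of $r$ alone exactly when $r\le2$. Six modes can force nearly full rank at every cut. The weight of the forced modes decays, in the worst case, as a power law with exponent of order $1/\sqrt r$.

Three questions remain open. The first is the constant in this exponent. The second is whether three, four or five modes can force exponentially many over a fixed alphabet. The third is whether a single language can attain the rate of Theorem 6.3 at all cuts at once.
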